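# ASYMPTOTICALLY OPTIMAL PORTMANTEAU TESTS FOR ARMA MODELS WITH SYMMETRIC INFINITE-VARIANCE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a lack of fit can be detected in a time series of length $n$ with infinite variance. The innovations are IID with a smooth symmetric density and Paretian tails of index $0<\alpha<2$, which covers the symmetric stable laws. Initial values are zero, and the lack of fit is a moving-average term with $m\le\sqrt n$ coefficients. In testing randomness, the smallest detectable Euclidean norm of these coefficients is of order $m^{1/4}n^{-1/\alpha}$. The Box–Pierce and Peña–Rodríguez tests, with any nonrandom critical values, have no power below the order $(m/n)^{1/\alpha}$. For ARMA models, with $m\ge(\log n)^3$ and alternatives in which no single coefficient is detectable, we obtain the exact asymptotic power envelope. It involves the largest innovations, the Fisher information and a second-order information. The envelope is attained with a new statistic built from the least-squares residuals that follow the largest shocks. This statistic uses neither $\alpha$ nor the density, and it is asymptotically standard normal when the model is adequate.

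**Keywords.** ARMA models, Diagnostic checking, Infinite variance, Minimax test, Portmanteau test, Power envelope, Stable Paretian distribution

## 1. INTRODUCTION

Lin and McLeod (2008) carried the portmanteau tests of Box and Pierce (1970) and Peña and Rodríguez (2002) over to ARMA models with stable errors, using the limit theory of Davis and Resnick (1986). They found the limiting distributions too slowly approached to be useful, proposed a Monte-Carlo calibration, and compared powers by simulation. Lee and Ng (2010) and Cui et al. (2014) obtained standard null distributions by trimming the residuals. This work leaves open how much lack of fit a diagnostic check can detect, and which check detects it.

With finite variance the answer is known. Squared autocorrelations at $m$ lags detect departures of size $m^{1/4}n^{-1/2}$ (Hong, 1996; Guay et al., 2013), and for Gaussian series suitably weighted sums of them are sharply minimax (Ermakov, 1994; Butucea and Zgheib, 2016). With infinite variance, the closest results concern a fixed number of parameters. Davis et al. (1992) and Andrews et al. (2009) showed that M-estimates and maximum likelihood estimates converge at the rate $n^{1/\alpha}$, with limits determined by the observations next to the largest innovations. We know of no earlier minimax rate or power envelope for a growing number of lags under infinite variance.

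We give both, for the symmetric innovations described in §2 and for $m\le\sqrt n$. In §3 we find the detection boundary for tests of randomness and show that the two usual tests miss it by a factor of order at least $m^{1/\alpha-1/4}$. Our main results are in §4. There we construct a diagnostic check for fitted ARMA models and prove that it is asymptotically optimal, including the constant, against lack of fit spread over many lags. The proofs are in Appendices A–D.

## 2. THE INNOVATIONS AND THE ALTERNATIVES

Let $Z_1,Z_2,\ldots$ be IID with density $f$. We assume the following throughout.

**Condition F.** The density $f$ is positive, even and five times continuously differentiable, $f^{(i)}/f$ is bounded for $i\le5$, and $f(x)\sim\frac12\alpha C_f|x|^{-\alpha-1}$ as $|x|\to\infty$, where $0<\alpha<2$.

This holds for the symmetric non-Gaussian stable laws (Zolotarev, 1986, Ch. 2) and for Student's $t$ with fewer than two degrees of freedom. Put $a=(C_fn)^{1/\alpha}$ and
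$$g=-f'/f,\qquad h=f''/f=g^2-g',\qquad I=\mathrm E\,g(Z_1)^2,\qquad J=\mathrm E\,h(Z_1)^2 .$$

Let $S_j=Z_{\tau_j}$ be the innovation with the $j$-th largest absolute value among $Z_1,\ldots,Z_n$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. Then
$$(|S_j|/a)_{j\ge1}\Rightarrow(\Gamma_j^{-1/\alpha})_{j\ge1}\quad\text{in }\ell^2, \tag{1}$$
where $\Rightarrow$ is convergence in distribution (LePage et al., 1981). With $V_i=\sum_j\Gamma_j^{-i/\alpha}$, define the positive random variable
$$\Lambda=\tfrac12\left\{JV_4+2I^2(V_2^2-V_4)\right\}^{1/2}. \tag{2}$$

The observations $X_1,\ldots,X_n$ follow
$$\phi(B)X_t=\theta(B)Y_t,\qquad Y_t=Z_t+\sum_{k=1}^m\psi_kZ_{t-k}, \tag{3}$$
where $B$ is the backshift operator and all variables vanish for $t\le0$. The polynomials $\phi$ and $\theta$ have degrees at most $p$ and $q$, at least one has full degree, and they have no common zero. Their coefficient vector $\beta$ is fixed and lies in a given compact set $\mathcal B$ of causal and invertible models. The ARMA$(p,q)$ model is adequate when $\psi=0$.

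We write $P_\psi$ and $\mathrm E_\psi$ for probability and expectation under eqn. (3), $\|\cdot\|_i$ for the $\ell^i$ norm, and $\|\cdot\|$ for the Euclidean or operator norm. Let $\Lambda_n$ be given by eqn. (2) with $V_i$ replaced by $\|Y\|_i^i/a^i$. The risk of a test $\chi$ against a set $\mathcal A$ is
$$\mathcal R(\chi,\mathcal A)=\mathrm E_0\chi+\sup_{\psi\in\mathcal A}\mathrm E_\psi(1-\chi).$$

## 3. PORTMANTEAU TESTS FOR RANDOMNESS

In this section $p=q=0$, so that $Y$ is observed.

### *3.1 The Detection Boundary*

Let $0<\Delta_n\le1$ and $\mathcal A_n=\{\psi:\Delta_n\le\|\psi\|\le1\}$. Fix an odd integer $K_0\ge4/\alpha$; a lower bound on $\alpha$ suffices for this. Let $t_1,\ldots,t_{2K_0}$ be the times of the largest $|Y_t|$, and set $Y_t=0$ for $t>n$. Define $\hat\psi_k^{(1)}$ and $\hat\psi_k^{(2)}$ as the medians of $Y_{t_j+k}/Y_{t_j}$ over $j\le K_0$ and over $j>K_0$, respectively. The *median test* rejects if
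$$\sum_{k=1}^m\hat\psi^{(1)}_k\hat\psi^{(2)}_k>\Delta_n^2/2,$$
or if $|Y_t|\ge\|Y\|_\infty/(\log n)^2$ at two distinct times at most $m$ apart.

**THEOREM 1.** *Assume Condition F, $p=q=0$ and $1\le m\le\sqrt n$.*

*(a) If $a\Delta_n/m^{1/4}\to0$, then $\liminf\mathcal R(\chi_n,\mathcal A_n)\ge1$ for every sequence of tests.*

*(b) If $a\Delta_n/m^{1/4}\to\infty$, then the risk of the median test against $\mathcal A_n$ tends to zero.*

### *3.2 Power of the $Q_{\rm BP}$ and $\hat D$ Tests*

Write $\gamma_k(y)=\sum_{t\le n}y_ty_{t-k}$ and $r_k=\gamma_k(Y)/\gamma_0(Y)$. Apart from nonrandom factors, the two usual statistics are
$$Q_{\rm BP}=\sum_{k=1}^mr_k^2,\qquad \hat D=1-|\mathbf R|^{1/m},\qquad \mathbf R=(r_{|i-j|})_{0\le i,j\le m}.$$

**THEOREM 2.** *Assume Condition F, $p=q=0$ and $1\le m\le\sqrt n$. If $\|\psi\|=o\{(m/n)^{1/\alpha}\}$, then*
$$\sup_x|P_\psi(Q_{\rm BP}>x)-P_0(Q_{\rm BP}>x)|\to0,$$
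*and the same is true of $\hat D$.*

**Remark 1:** As $m\to\infty$ there are therefore alternatives that the median test detects with probability tending to one, while the powers of both usual tests are asymptotically equal to their sizes. This is so even with the exact critical values that a Monte-Carlo test approximates.

The proofs of Theorems 1 and 2 are in Appendix D.

## 4. AN EFFICIENT DIAGNOSTIC CHECK FOR ARMA MODELS

We now allow any $p$ and $q$, and assume that
$$m\to\infty,\qquad m\le\sqrt n,\qquad\text{and }\ m\ge(\log n)^3\ \text{ if }p+q>0. \tag{4}$$
Fix any sequence $\eta_n\to0$ with $\eta_nm^{1/4}\to\infty$. Put
$$\mathcal D_n=\{\psi:\|\psi\|_\infty\le\eta_n/a\},\qquad c(\psi)=\frac{a^2\|\psi\|^2}{\sqrt m},\qquad \Theta_n(c)=\{\psi\in\mathcal D_n:c(\psi)\ge c\}.$$
A single coefficient of size $o(1/a)$ cannot be detected, by Lemmas 1 and 2 below. Lack of fit in $\mathcal D_n$ is thus visible only when lags are pooled, which is the purpose of a portmanteau test.

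### *4.1 The Test Statistic*

Let $K=\lceil\log\log n\rceil$, $n_0=\lceil\sqrt n\log n\rceil$ and $\lambda=1/\log n$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Step 1.** Fit the ARMA model by least squares over $\mathcal B$, with zero initial values. Call the residuals $\hat Y_t$, and set $\hat Y_t=0$ for $t>n$.

**Step 2.** From the first $n_0$ residuals compute
$$\hat f(x)=\frac1{2n_0\lambda}\sum_{t\le n_0}\left\{\varphi\Big(\frac{x-\hat Y_t}\lambda\Big)+\varphi\Big(\frac{x+\hat Y_t}\lambda\Big)\right\},\qquad \hat g=\frac{-\hat f'}{\hat f+\lambda},\qquad \hat h_0=\frac{\hat f''}{\hat f+\lambda}.$$
Let $\hat h$ be $\hat h_0$ minus its average over the next $n_0$ residuals.

**Step 3.** Find the times $t_1,\ldots,t_K$ of the largest $|\hat Y_t|$ and put $\hat S_j=\hat Y_{t_j}$. For $k=1,\ldots,m$ compute
$$U_k=\sum_j\hat S_j^2\,\hat h(\hat Y_{t_j+k})+\sum_{i\ne j}\hat S_i\hat S_j\,\hat g(\hat Y_{t_i+k})\,\hat g(\hat Y_{t_j+k}).$$

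**Step 4.** Put $\hat\sigma^2=m^{-1}\sum_kU_k^2$ and $T=\sum_kU_k/(\hat\sigma\sqrt m)$.

**THEOREM 3.** *Assume Condition F and eqn. (4), and let $\psi=\psi_n\in\mathcal D_n$. Under $P_\psi$ we have $\hat\sigma/(2a^2)-\Lambda_n\to0$ in probability. If $c(\psi)\to c\in[0,\infty)$, then*
$$(\Lambda_n,T)\Rightarrow(\Lambda,\;N+c\Lambda),$$
*where $N$ is standard normal and independent of $\Lambda$. If $c(\psi)\to\infty$, then $T\to\infty$ in probability.*

The proof is in Appendix B. In particular, $T$ is asymptotically standard normal under an adequate model, so it needs neither simulation nor an estimate of $\alpha$.

**Remark 2:** With the true $g$ and $h$, $U_k$ has the form of the second derivative at $\psi_k=0$ of $\prod_jf(y_j-\psi_kS_j)/f(y_j)$. Thus $T$ is related to the information matrix test of White (1982), which Chesher (1984) interpreted as a test for random coefficients. Estimating a score from a small part of the sample is an idea of Bickel (1982).

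### *4.2 The Power Envelope*

Fix a level $\nu\in(0,1)$ and let $z=\Phi^{-1}(1-\nu)$. We say that the tests $\chi_n$ have *conditional level* $\nu$ if
$$\limsup \mathrm E_0\{(\chi_n-\nu)w(\Lambda_n)\}\le0$$
for all bounded continuous $w\ge0$. This asks that the level be kept whatever the sizes of the largest shocks.

For $c>0$, let $\Delta^2=c\sqrt m/a^2$ be the squared separation of $\Theta_n(c)$ from zero, and put $\hat\mu=\Delta^2\hat\sigma/(2\sqrt m)$.

**THEOREM 4.** *Assume Condition F and eqn. (4), and let $c>0$. The following bounds hold for all sequences of tests $\chi_n$, including tests that use the true $f$ and $\beta$.*

*(a) We have*
$$\liminf\mathcal R(\chi_n,\Theta_n(c))\ge2\,\mathrm E\,\Phi(-c\Lambda/2).$$
*The test $T>\hat\mu/2$ attains this bound.*

*(b) Let $\kappa$ solve $\mathrm E\,\Phi\{-c\Lambda/2-\kappa/(c\Lambda)\}=\nu$. If $\limsup\mathrm E_0\chi_n\le\nu$, then*
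$$\limsup\inf_{\psi\in\Theta_n(c)}\mathrm E_\psi\chi_n\le\mathrm E\,\Phi\{c\Lambda/2-\kappa/(c\Lambda)\}.$$
*The test $T>\hat\mu/2+\kappa/\hat\mu$ has asymptotic size $\nu$ and attains this bound.*

*(c) If $\chi_n$ has conditional level $\nu$, then*
$$\limsup\inf_{\psi\in\Theta_n(c)}\mathrm E_\psi\chi_n\le\mathrm E\,\Phi(c\Lambda-z).$$
*The test $T>z$ has conditional level $\nu$ and attains this bound for every $c$ simultaneously.*

The proof is in Appendix C. The test in (a) uses only the separation $\Delta$, while $\kappa$ in (b) depends on $f$. The test in (c) uses nothing about $f$, $\beta$ or $c$, so ignorance of these costs no power.

**Remark 3:** The Gaussian values $a=\sqrt n$, $V_2=1/I$ and $V_4=0$ formally give $c\Lambda=n\|\psi\|^2/\sqrt{2m}$, the familiar noncentrality of $Q_{\rm BP}$. With infinite variance $V_4>0$, and the envelope depends on $J$ as well as on the Fisher information. For standard Cauchy errors, $I=1/2$, $J=1$ and $\Lambda^2=(V_2^2+V_4)/8$.

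## 5. CONCLUDING REMARK

Under the conditions above, the evidence against an ARMA model lies asymptotically in the residuals that follow a few large shocks. The results are asymptotic, and the tuning constants in §4.1 were chosen to simplify the proofs. Skewed innovations and $m>\sqrt n$ are not covered. Outside $\mathcal D_n$ we have obtained the rate for tests of randomness but not the constant.

## APPENDIX A: PRELIMINARY RESULTS

Write $\Psi=\sum_k\psi_kB^k$, regarded as an $n\times n$ matrix, so that $Y=Z+\Psi Z$. For $y\in\mathbb R^n$, let $\mathbf y$ be the $n\times m$ matrix with columns $By,\ldots,B^my$. Then $\Psi y=\mathbf y\psi$ and $\|\mathbf y\|\le\sqrt m\|y\|$.

The constant $C$ may change from line to line. We often use the fact that $a/\sqrt n$ grows like a positive power of $n$. Put $\bar Z_t=Z_t1\{|Z_t|\le Ma\}$. Since $P(\bar Z\ne Z)\le CM^{-\alpha}$, moment bounds for $\bar Z$ give bounds in probability for $Z$.

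**LEMMA 1.**

*(a) For $i=2,4,6$,*
$$\mathrm E\|\Psi\bar Z\|_i^i\le C(M^{i-\alpha}+M^{i(2-\alpha)/2})\,a^i\|\psi\|_i^i.$$
*Hence $\|\Psi Z\|_i=O_p(a\|\psi\|_i)$.*

*(b) For a bounded even function $w$ and $k\ne l$,*
$$\mathrm E\Big\{\sum_{t\le n}\bar Z_{t-k}\bar Z_{t-l}w(Z_t)\Big\}^2\le C_Ma^4/n.$$

*(c) For $0<s<\alpha$ and $k\ge1$, $\mathrm E|\gamma_k(Z)|^s\le C_sn$.*

*Proof.* Condition F gives $\mathrm E|\bar Z_t|^i\le CM^{i-\alpha}a^i/n$. Part (a) follows from Rosenthal's inequality and the bound $\|\psi\|^i\le n^{i/2-1}\|\psi\|_i^i$.

Given the absolute values of the innovations, the summands in (b) are orthogonal. This gives the bound $Cn(\mathrm E\bar Z_1^2)^2$. The same conditioning gives
$$\mathrm E|\gamma_k(Z)|^s\le\mathrm E\Big(\sum_t Z_t^2Z_{t-k}^2\Big)^{s/2}\le n(\mathrm E|Z_1|^s)^2.\qquad\Box$$

**LEMMA 2.** *Let $P$ and $P'$ be laws of a finite sequence, preceded by an initial variable that has the same law under both. Suppose that the $t$-th term has conditional density $f(\cdot-u_t)$ under $P$ and $f(\cdot-u'_t)$ under $P'$, where $u_t$ and $u'_t$ are functions of the past. If $\sum_t(u_t-u_t')^2\to0$ in $P$-probability, then the total variation distance between $P$ and $P'$ tends to zero.*

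*Proof.* Since $g'$ is bounded and $\mathrm Eg(Z_1)=0$, the Kullback–Leibler divergence of $f(\cdot-u')$ from $f(\cdot-u)$ is at most $C(u-u')^2$. Let $P''$ use $u'_t$ as long as $\sum_{s\le t}(u_s-u'_s)^2\le\epsilon$, and $u_t$ afterwards. By the chain rule and Pinsker's inequality, $P''$ is within $C\sqrt\epsilon$ of $P$.

Also $P''$ agrees with $P'$ on the event that the whole sum is at most $\epsilon$. This event has $P''$-probability at least $1-C\sqrt\epsilon-o(1)$. Let $\epsilon\to0$. $\Box$

**LEMMA 3.** *Let $m\le\sqrt n$, $1\le K\le\log n$ and $0\le n_0\le2\sqrt n\log n$. With probability tending to one, $\tau_1,\ldots,\tau_K$ lie in $(2n_0+m,\,n-m]$ and are more than $2m$ apart. On this event put*
$$\mathcal W=\{1,\ldots,2n_0\}\cup\bigcup_{j\le K}\{t:0<|t-\tau_j|\le m\},\qquad v=\Psi(Z1_{\mathcal W}).$$
*Then, for $j\le K$, $1\le k\le m$ and $t\le2n_0$,*
$$Y_{\tau_j}=S_j+v_{\tau_j},\qquad Y_{\tau_j+k}=Z_{\tau_j+k}+\psi_kS_j+v_{\tau_j+k},\qquad Y_t=Z_t+v_t.$$
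*Given $(\tau_j,S_j)_{j\le K}$, the law of $(Z_t)_{t\in\mathcal W}$ is within $o_p(1)$ in total variation of that of an IID sample from $f$. Moreover $\|v\|=O_p\{\|\psi\|(n_0+Km)^{1/\alpha}\}$.*

*Proof.* The $\tau_j$ are uniformly distributed distinct times, which gives the first assertion. The identities then follow from eqn. (3).

Given $(\tau_j,S_j)_{j\le K}$, the other innovations are IID from $f$ conditioned on $|x|<|S_K|$. The excluded set has probability $O_p(K/n)$, and $|\mathcal W|K/n\to0$. This proves the assertion on total variation.

Finally, averaging over the signs of the innovations bounds the conditional mean of $\|v\|^2$ by $\|\psi\|^2\sum_{\mathcal W}Z_t^2$. The last sum is $O_p(|\mathcal W|^{2/\alpha})$. $\Box$

## APPENDIX B: PROOF OF THEOREM 3

For $\psi\in\mathcal D_n$, Lemma 1(a) gives
$$\|Y-Z\|=O_p(\sqrt m)=O_p(n^{1/4}). \tag{5}$$
By eqn. (1), $\Lambda_n\Rightarrow\Lambda$. Also $\Lambda_n$ changes by $o_p(1)$ if it is computed from $S_1,\ldots,S_K$ alone.

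In B.1–B.3 we study the statistic computed from $Y_t$, $\tau_j$ and $S_j$ in place of $\hat Y_t$, $t_j$ and $\hat S_j$. We remove this simplification in B.4–B.5.

### *B.1 Reduction to Independent Observations*

In Lemma 3 we have $\|\psi\|\le\sqrt m/a$, so
$$\|v\|=O_p\{n^{1/4}(n^{-1/2}\log n)^{1/\alpha}\}=o_p(1).$$
Apply Lemma 2, taking as initial variable the $(\tau_j,S_j)$ and the $m$ innovations before each $\tau_j$. At a cost of $o(1)$ in total variation we may assume the following model. Given $(\tau_j,S_j)_{j\le K}$, the variables $Y_t$ for $t\le2n_0$ and $Y_{\tau_j+k}$ for $1\le k\le m$ are independent, with densities $f$ and $f(\cdot-\psi_kS_j)$ respectively.

### *B.2 The Estimated Scores*

The empirical distribution function of the first block has uniform error $O_p(n_0^{-1/2})$. Integration by parts and the usual bias bound give, for $i\le2$,
$$\|\hat f^{(i)}-f^{(i)}\|_\infty=O_p(\lambda^{-i-1}n_0^{-1/2}+\lambda^2)=O_p(\lambda^2).$$
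Hence $\hat g$ and $\hat h_0$ are uniformly within $O_p(\lambda)$ of $-f'/(f+\lambda)$ and $f''/(f+\lambda)$.

It follows that $\hat g$ and $\hat h$ are bounded by a constant with probability tending to one, and that they converge in probability to $g$ and $h$ in $L^2(f)$. The function $\hat g$ is odd and $\hat h$ is even. By the independence of the second block,
$$\int\hat hf=O_p(n_0^{-1/2})=o_p(m^{-1/2}).$$

### *B.3 The Limiting Distribution*

Condition on the shocks and the two blocks. The $U_k$ are then independent. Put $x_j=S_j/a$, so that $\sum x_j^2=O_p(1)$. The shifts $w=\psi_kS_j$ satisfy $|w|\le\eta_n|x_1|=o_p(1)$.

For $|w|\le1$, Condition F gives
$$f(x-w)=f(x)\{1+wg(x)+\tfrac12w^2h(x)+O(|w|^3)\}$$
uniformly in $x$. Using parity we obtain, uniformly in $j$ and $k$,
$$\mathrm E\,\hat g(Y_{\tau_j+k})=w\{I+o_p(1)\},\qquad \mathrm E\,\hat h(Y_{\tau_j+k})=\tfrac12w^2\{J+o_p(1)\}+o_p(m^{-1/2}).$$
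The corresponding variances are $I+o_p(1)$ and $J+o_p(1)$. Therefore
$$\mathrm E\,U_k/a^2=a^2\psi_k^2\{2\Lambda_n^2+o_p(1)\}+o_p(m^{-1/2}).$$

Now centre each $\hat g$ and $\hat h$ in $U_k/a^2$ at its mean. The two sums are then uncorrelated, with variances $J\sum x_j^4+o_p(1)$ and $2I^2\sum_{i\ne j}x_i^2x_j^2+o_p(1)$. The centring adds a term linear in $\hat g$ whose variance is $O_p(\eta_n^2)$. So
$$\mathrm{Var}(U_k/a^2)=4\Lambda_n^2+o_p(1).$$

The off-diagonal sum equals $(\sum_j x_j\hat g)^2-\sum_j x_j^2\hat g^2$. Hoeffding's inequality therefore shows that the fourth moments of $U_k/a^2$ are $O_p(1)$, uniformly in $k$.

Chebyshev's inequality and Lyapunov's theorem now give $\hat\sigma/(2a^2)=\Lambda_n+o_p(1)$ and
$$T=N_n+c(\psi)\{\Lambda_n+o_p(1)\}+o_p(1),$$
where the conditional law of $N_n$ tends in probability to the standard normal law. This proves the theorem for the simplified statistic.

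### *B.4 The Least-Squares Estimate*

The residuals at $b\in\mathcal B$ are $Y+d(B)Y$, where
$$d(z)=\sum_{k\ge1}d_kz^k=\frac{(\phi_b-\phi)\theta-(\theta_b-\theta)\phi}{\theta_b\phi}.$$
By the assumptions on $\phi$ and $\theta$, the numerator is an injective linear function of $b-\beta$. Compactness then gives, for some $\rho<1$,
$$|d_k|\le C\|b-\beta\|\rho^k,\qquad\|d\|\ge\|b-\beta\|/C.$$

Put $G=\sum_{k\ge1}\rho^k|\gamma_k(Y)|$ and $F=\sum_{i\ge0}\rho^i|Y_{n-i}|$. By Lemma 1(c) with $s$ close to $\alpha$, and by eqn. (5), $G=O_p(n^{1/4}a)$ and $F=O_p(n^{1/4})$.

At $b=\hat\beta$ the sum of squares is at most $\|Y\|^2$, so $\|d(B)Y\|^2\le C\|b-\beta\|G$. On the other hand, the full convolution of $d$ and $Y$ has squared norm $\sum_{k,l} d_kd_l\gamma_{|k-l|}(Y)$. Subtracting its part beyond time $n$ gives
$$\|d(B)Y\|^2\ge\|b-\beta\|^2\{\|Y\|^2/C-C(G+F^2)\}.$$
Since $\|Y\|^2/a^2\Rightarrow V_2>0$, we conclude that
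$$\|\hat\beta-\beta\|=O_p(n^{1/4}/a). \tag{6}$$

### *B.5 Replacing the Errors by Residuals*

**The shocks.** Eqns. (5) and (6) give $\|\hat Y-Z\|_\infty=O_p(n^{1/4})$. Given $|S_{j+1}|=y\ge1$, the probability that $|S_j|-|S_{j+1}|\le x$ is at most $Cjx/y$. Also $|S_{K+1}|\ge aK^{-2/\alpha}$ with probability tending to one.

Hence, with probability tending to one, the first $K$ gaps all exceed $n^{1/4}\log n$ and $t_j=\tau_j$ for $j\le K$. Moreover $\max_j|\hat S_j-S_j|=O_p(n^{1/4})$.

With bounded scores, $\max_k|U_k|=O_p(Ka^2)$, and replacing $S_j$ by $\hat S_j$ changes every $U_k$ by $O_p(K^2n^{1/4}a)$. This changes $\sum U_k$ by $o_p(\sqrt m\,a^2)$ and $\sum U_k^2$ by $o_p(ma^4)$. The proof is complete if $p=q=0$.

**The other residuals.** Suppose $p+q>0$, and put $e=\hat Y-Y$. Choose $L=O(\log n)$ with $\rho^La\le1$. For $t\le2n_0$, and for $t=\tau_j+k$ with $L<k\le m$,
$$|e_t|\le C\|\hat\beta-\beta\|\Big(\|Y\|_\infty/a+\sum_{i=1}^L\rho^i|Y_{t-i}|\Big).$$
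The last sum involves only variables of the model in B.1. Take $s=1$ if $\alpha>1$, and $s=\alpha/2$ otherwise. In that model the sum has a bounded conditional $s$-th moment on the event $\eta_n|x_1|\le1$.

By eqn. (6), the average of $\min(1,|e_t|)$ over either block, or over the times $\tau_j+k$ with $k>L$, is therefore
$$O_p\{(n^{1/4}/a)^s\}=O_p(n^{-1/4-\epsilon})$$
for some $\epsilon>0$.

The denominators in Step 2 are at least $\lambda$. So $\hat g$ and $\hat h_0$ have Lipschitz constants at most $C\lambda^{-7}$. When their data are perturbed by $e$, they change uniformly by at most $C\lambda^{-7}$ times the average of $\min(1,|e_t|)$ over the first block. In particular, the scores computed from residuals are also bounded with probability tending to one.

Using residuals thus changes the $U_k/a^2$ by absolute amounts whose sum is
$$O_p(KL+mK^2\lambda^{-7}n^{-1/4-\epsilon}).$$
Here the first term accounts for the lags $k\le L$, where only boundedness is used. By eqn. (4) the total is $o_p(\sqrt m)$. It follows that $\sum U_k^2/a^4$ changes by $o_p(K\sqrt m)=o_p(m)$. $\Box$

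## APPENDIX C: PROOF OF THEOREM 4

By Theorem 3, $\hat\mu=c\Lambda_n+o_p(1)$. Along any sequence in $\mathcal D_n$ with $c(\psi)\to c'\in[0,\infty]$, the rejection probability of each of the three tests converges to a limit that increases with $c'$. Evaluating these limits at $c'=0$ and $c'=c$ proves the claims of attainment. The conditional level in (c) follows from the independence of $N$ and $\Lambda$.

For the bounds we may suppose that $\beta$ is known. Observing $X$ is then equivalent to observing $Y$, so we take $p=q=0$.

Let $\pi$ be the law of $\psi=\delta\xi$, where $\xi_1,\ldots,\xi_m$ are independent random signs and $\delta^2=c/(a^2\sqrt m)$. For large $n$ it is supported in $\Theta_n(c)$. Let $\bar P=\int P_\psi\,d\pi$ and $\mathcal L=d\bar P/dP_0$. We shall prove that, under $P_0$,
$$\mathcal L-W_n\to0\ \text{ in probability},\qquad W_n=\exp(c\Lambda_nT-c^2\Lambda_n^2/2). \tag{7}$$
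The sign prior and the truncated second moment are standard tools (Ingster and Suslina, 2003). Identifying a likelihood ratio by matching its second moment follows Janson (1995). Constants below may depend on $c$ and $M$.

### *C.1 An Autoregressive Approximation*

Put $\omega=m^{1/4}\sqrt{\log m}$. Salem and Zygmund (1954) showed that $\sup_x|\sum_k\xi_ke^{ikx}|\le C\sqrt{m\log m}$ with probability tending to one. Thus, for a constant $C_1$ and with $\pi$-probability tending to one,
$$\|\Psi\|\le C_1\omega/a. \tag{8}$$

Let $\Psi$ and $\Psi'$ satisfy eqn. (8), and let $\|y\|,\|y'\|\le Ca$ and $\|y-y'\|\le C\omega$. Then $\|\Psi y\|\le C\omega$, and
$$\begin{aligned}\|\Psi y-\Psi y'\|&\le C\omega^2/a,\\ \sum_t|(\Psi y)_t(\Psi'y)_t-(\Psi y')_t(\Psi'y')_t|&\le C\omega^3/a=o(1),\\ \|\mathbf y^T\Psi y-\mathbf y'^T\Psi y'\|&\le C\sqrt m\,\omega^2=o(m^{1/4}a).\end{aligned} \tag{9}$$

Let $A_\psi$ be the law of the autoregression $Y=\Psi Y+Z$, and let $\bar A=\int A_\psi\,d\pi$. Under $P_\psi$, the conditional shifts in the two models differ by $\Psi^2Z$. On the event (8) this has norm $O_p(\omega^2/a)=o_p(1)$. By Lemma 2, $\bar P$ and $\bar A$ are within $o(1)$ in total variation.

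The likelihood ratio of $A_\psi$ to $P_0$ is
$$\mathcal L_\psi=\prod_tf(Y_t-u_t)/f(Y_t),\qquad u=\Psi Y.$$
Let $\mathcal G_\psi$ be the event that eqn. (8) holds and
$$\|Y\|\le Ma,\qquad\|\Psi Y\|_4\le M,\qquad\|\mathbf Y^T\Psi Y\|\le Mm^{1/4}a .$$
We claim that
$$\lim_{M\to\infty}\limsup_n\int A_\psi(\mathcal G_\psi^c)\,d\pi=0. \tag{10}$$

Under $A_\psi$, on the event (8), $\|Y\|\le2\|Z\|$ for large $n$ and $\|Y-Z\|=O_p(\omega)$. By eqn. (9) it is enough to check the three bounds for $Z$. The first follows from eqn. (1), and the second from Lemma 1(a). For the third, the $\pi$-mean of $\|\mathbf Z^T\mathbf Z\psi\|^2$ is $\delta^2$ times the sum of squared entries of $\mathbf Z^T\mathbf Z$. By Lemma 1(b) this is
$$\delta^2O_p(ma^4+m^2a^4/n)=O_p(\sqrt m\,a^2).$$

### *C.2 The Second Moment*

Put $\mathcal L^\circ=\int\mathcal L_\psi1_{\mathcal G_\psi}\,d\pi$. We show that, for each $M$,
$$\limsup_n\mathrm E_0\{(\mathcal L^\circ)^2e^{-c^2\Lambda_n^2}\}\le1. \tag{11}$$

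Let $\psi=\delta\xi$ and $\psi'=\delta\xi'$ be independent draws from $\pi$, independent of $Z$. Generate $Y$ from $Y=u+u'+Z$, where $u=\Psi Y$ and $u'=\Psi'Y$. Write $\mathcal G=\mathcal G_\psi\cap\mathcal G_{\psi'}$. A change of measure expresses the expectation in eqn. (11) as $\mathrm E\{e^{H-c^2\Lambda_n^2}1_{\mathcal G}\}$, where $H=\sum_tH_t$ and
$$H_t=\log\frac{f(Z_t+u_t)f(Z_t+u_t')}{f(Z_t)f(Z_t+u_t+u_t')}=\int_0^{u_t}\!\!\int_0^{u_t'}g'(Z_t+x+x')\,dx'\,dx .$$

**Uniform integrability.** We first prove that
$$\mathrm E(e^{2H}1_{\mathcal G})\le C. \tag{12}$$
We have $|H_t|\le C|u_tu_t'|$. Since $\mathrm Eg'(Z_1+x)=I+O(x^2)$, the conditional mean of $H_t$ given $\psi$, $\psi'$ and the past is $Iu_tu'_t+O(u_t^4+u_t'^4)$.

On $\mathcal G$, therefore, $H\le I\langle u,u'\rangle+C+H^*$, where $H^*$ is the sum of the conditionally centred $H_t$. Hoeffding's lemma gives $\mathrm E\exp(4H^*-C\sum u_t^2u_t'^2)\le1$. Hence $\mathrm E(e^{4H^*}1_{\mathcal G})\le C$.

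On $\mathcal G$ we also have $\|Y-Z\|\le C\omega$. For large $n$, eqn. (9) then yields
$$\langle u,u'\rangle\le\psi'^T\mathbf Z^T\mathbf Z\psi+1,\qquad\|\mathbf Z^T\mathbf Z\psi\|\le2Mm^{1/4}a .$$
The second condition does not involve $\psi'$. Integrating over $\xi'$ and using $\cosh x\le e^{x^2/2}$ gives
$$\mathrm E(e^{4I\langle u,u'\rangle}1_{\mathcal G})\le\exp(4I+32I^2cM^2).$$
Eqn. (12) follows from the Cauchy–Schwarz inequality.

**Expansion in probability.** Put $\bar u=\Psi Z$ and $\bar u'=\Psi'Z$. As in C.1, $\|Y-Z\|=O_p(\omega)$. Eqn. (9) and Lemma 1(a) give $\|u\|_4=O_p(1)$ and $\|u\|_6=o_p(1)$, and likewise for $u'$. Taylor's formula gives
$$\begin{aligned}H_t={}&u_tu_t'g'(Z_t)+\tfrac12(u_t^2u_t'+u_tu_t'^2)g''(Z_t)\\&+\big(\tfrac16u_t^3u_t'+\tfrac16u_tu_t'^3+\tfrac14u_t^2u_t'^2\big)g'''(Z_t)+O(|u_t|^5+|u_t'|^5).\end{aligned}$$

The remainders sum to $o_p(1)$, since $\sum|u_t|^5\le\|u\|_4^4\|u\|_6$. The cubic terms form a martingale, because $g''$ is odd. Its predictable variation is $o_p(1)$, so these terms also sum to $o_p(1)$. For the same reason $g'''(Z_t)$ may be replaced by its mean. By eqn. (9), $u$ and $u'$ may then be replaced by $\bar u$ and $\bar u'$.

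Write $V_{i,n}=\|Z\|_i^i/a^i$, and call an innovation *large* if it exceeds $\epsilon a$ in absolute value. There are $O_p(1)$ large innovations. With probability tending to one they are more than $m$ apart and occur before time $n-m$.

By Lemma 1(a) with $M=\epsilon$, the other innovations contribute to $\bar u$ and $\bar u'$ vectors whose $\ell^4$ norms are small in probability when $\epsilon$ is small. A large innovation $S_j$ contributes $\delta\xi_kS_j$ to $\bar u_{\tau_j+k}$. Since $m\delta^4=c^2/a^4$ and $m^{-1}\sum_k\xi_k\xi_k'\to0$ in probability, letting $\epsilon\to0$ gives
$$\sum_t\bar u_t^2\bar u_t'^2=c^2V_{4,n}+o_p(1),\qquad\sum_t(\bar u_t^3\bar u_t'+\bar u_t\bar u_t'^3)=o_p(1).$$

The bilinear term equals $\delta^2\sum_{k,l}\xi_k\xi_l'D_{kl}$, where $D_{kl}=\sum_tZ_{t-k}Z_{t-l}g'(Z_t)$. By Lemma 1(b), its off-diagonal part has conditional variance $O_p(m/n)$ given $Z$. Its diagonal part and the conditional variance of that part are
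$$H^\circ=\delta^2\sum_k\xi_k\xi'_kD_{kk},\qquad s_n^2=\frac{c^2}m\sum_k(D_{kk}/a^2)^2 .$$

The innovations that are not large contribute to each $D_{kk}/a^2$ at most a common quantity with mean $O(\epsilon^{2-\alpha})$. The large ones contribute $\sum_j(S_j/a)^2g'(Z_{\tau_j+k})$. Given the large innovations, the $Z_{\tau_j+k}$ are IID from $f$ conditioned on $|x|\le\epsilon a$. Apply the law of large numbers in $k$ and let $\epsilon\to0$. Since $\mathrm Eg'=I$, we obtain
$$s_n^2=c^2\{I^2V_{2,n}^2+(\mathrm Eg'^2-I^2)V_{4,n}\}+o_p(1).$$

Integration by parts gives $\mathrm Eg^4=3\mathrm Eg^2g'$ and $\mathrm Eg'''=\mathrm Eg'h=\mathrm Eg^2g'-\mathrm Eg'^2$. Hence
$$J=\mathrm E(g^2-g')^2=2\mathrm Eg'^2+\mathrm Eg'''.$$
Comparison with eqn. (2) shows that
$$c^2\Lambda_n^2=\tfrac12s_n^2+\tfrac14c^2V_{4,n}\mathrm Eg'''+o_p(1).$$
We have also shown that $H=H^\circ+\frac14c^2V_{4,n}\mathrm Eg'''+o_p(1)$. Therefore
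$$H-c^2\Lambda_n^2=H^\circ-\tfrac12s_n^2+o_p(1).$$

Conditioning on $Z$ gives $\mathrm E\exp(H^\circ-s_n^2/2)\le1$. The event on which the last remainder exceeds a fixed $\epsilon'>0$ contributes $o(1)$ to $\mathrm E\{e^{H-c^2\Lambda_n^2}1_{\mathcal G}\}$, by eqn. (12). This expectation is thus at most $e^{\epsilon'}+o(1)$, which proves eqn. (11).

### *C.3 The Likelihood Ratio*

Put $W=\exp(c\Lambda N-c^2\Lambda^2/2)$. By Theorem 3, $(\Lambda_n,T)$ converges to $(\Lambda,N)$ under $P_0$. It converges to $(\Lambda,N+c\Lambda)$ under $\bar P$, and hence under $\bar A$. The second limit law has density $W$ with respect to the first, and $\mathrm E(W^2\mid\Lambda)=e^{c^2\Lambda^2}$.

For a constant $R$, expanding the square and using eqn. (11) gives
$$\begin{aligned}\limsup_n\mathrm E_0\{e^{-c^2\Lambda_n^2}(\mathcal L^\circ-W_n\wedge R)^2\}\le{}&2-2\mathrm E\{e^{-c^2\Lambda^2}W(W\wedge R)\}\\&+2R\limsup_n\int A_\psi(\mathcal G_\psi^c)\,d\pi .\end{aligned}$$
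By monotone convergence and eqn. (10), the right side is arbitrarily small if first $R$ and then $M$ is chosen large.

Under $P_0$ both $\Lambda_n$ and $W_n$ are tight. Moreover
$$\mathrm E_0|\mathcal L-\mathcal L^\circ|\le\int A_\psi(\mathcal G_\psi^c)\,d\pi+o(1).$$
This proves eqn. (7).

### *C.4 The Bounds*

For every test $\chi_n$ and every bounded continuous $w>0$,
$$\int\mathrm E_\psi\chi_n\,d\pi-\mathrm E_0\{w(\Lambda_n)\chi_n\}\le1-\mathrm E_0\min\{\mathcal L,w(\Lambda_n)\}.$$
By eqn. (7) the right side converges to
$$\mathrm E\{W-w(\Lambda)\}_+=\mathrm E\,\Phi(c\Lambda-y)-\mathrm E\{w(\Lambda)\Phi(-y)\},\qquad y=\frac{c\Lambda}2+\frac{\log w(\Lambda)}{c\Lambda}.$$
The choices $w=1$, $w=e^\kappa$ and $w(x)=\exp(cxz-c^2x^2/2)$ give (a), (b) and (c) respectively. $\Box$

## APPENDIX D: PROOFS OF THEOREMS 1 AND 2

### *D.1 Proof of Theorem 1*

(a) Passing to subsequences, we may suppose that $m$ is bounded or that $m\to\infty$. If $m$ is bounded, take $\psi=(\Delta_n,0,\ldots,0)$. Then $\|\Psi Z\|=o_p(1)$, and Lemma 2 applies.

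If $m\to\infty$, then for each $c>0$ the set $\mathcal A_n$ eventually contains the support of the prior $\pi$ of Appendix C. By C.4, the lower limit of the risk is at least $2\mathrm E\,\Phi(-c\Lambda/2)$. Let $c\to0$.

(b) Under $P_0$ we have $\|Y\|_\infty\ge a/\log n$ with probability tending to one. The second rejection rule therefore has probability at most
$$Cnm\{(\log n)^{3\alpha}/n\}^2+o(1)=o(1).$$

Consider now any sequence $\psi$ with $\|\psi\|\le1$. Apply Lemma 3 with $K=2K_0$ and $n_0=0$, so that $\|v\|=O_p(\|\psi\|m^{1/\alpha})$. Along subsequences there are two cases.

Suppose first that $|\psi_k|\ge1/\log n$ for some $k$. Then $|Y_{\tau_1}|$ and $|Y_{\tau_1+k}|$ are both at least $|S_1|/\log n-O_p(m^{1/\alpha})$, while $\|Y\|_\infty=O_p(a)$. The second rule rejects with probability tending to one.

Suppose instead that $\|\psi\|_\infty<1/\log n$, which includes $\psi=0$. Then
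$$\|Y-Z\|_\infty\le\|\Psi Z\|_4=O_p(a\|\psi\|_4)=o_p(a).$$
By eqn. (1), $t_j=\tau_j$ for $j\le2K_0$ with probability tending to one, and each $|Y_{\tau_j}|$ is of exact order $a$. Also
$$\frac{Y_{\tau_j+k}}{Y_{\tau_j}}=\psi_k+\frac{Z_{\tau_j+k}}{Y_{\tau_j}}+\frac{v_{\tau_j+k}-\psi_kv_{\tau_j}}{Y_{\tau_j}} .$$
The median commutes with shifts and is 1-Lipschitz in the maximum norm. Hence
$$\|\hat\psi^{(i)}-\psi-\zeta^{(i)}\|=O_p(\|\psi\|m^{1/\alpha}/a),$$
where $\zeta_k^{(i)}$ is the median of $Z_{\tau_j+k}/Y_{\tau_j}$ over the $i$-th group.

By Lemma 3 we may take the $Z_{\tau_j+k}$ to be IID from $f$, given the $\tau_j$ and $Y_{\tau_j}$. The $\zeta_k^{(i)}$ are then conditionally independent and symmetric. A median is large only if at least $(K_0+1)/2$ of its arguments are, and $\alpha(K_0+1)/2>2$. So their conditional variances are $O_p(a^{-2})$. It follows that
$$\langle\zeta^{(1)},\zeta^{(2)}\rangle=O_p(\sqrt m/a^2),\qquad\langle\psi,\zeta^{(i)}\rangle=O_p(\|\psi\|/a),\qquad\|\zeta^{(i)}\|=O_p(\sqrt m/a).$$
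Since $m^{1/\alpha+1/4}/a\to0$, we obtain
$$\langle\hat\psi^{(1)},\hat\psi^{(2)}\rangle=\|\psi\|^2\{1+o_p(1)\}+O_p(\|\psi\|m^{1/4}/a+\sqrt m/a^2).$$
This is $o_p(\Delta_n^2)$ when $\psi=0$, and it is $\|\psi\|^2\{1+o_p(1)\}$ when $\|\psi\|\ge\Delta_n$. $\Box$

### *D.2 Proof of Theorem 2*

Let $\gamma=(\gamma_1,\ldots,\gamma_m)$, and put
$$Q_w(y)=\sum_kw_k\gamma_k(y)^2/\gamma_0(y)^2,$$
where either $w_k=1$ for all $k$ or $w_k=(m+1-k)/m$.

**The effect of the alternative.** With $u=\Psi Z$,
$$\gamma_k(Y)-\gamma_k(Z)=(\mathbf Z^T\mathbf Z\psi)_k+\sum_l\psi_l\gamma_{k+l}(Z)+\gamma_k(u).$$
Lemma 1(b) and $m\le\sqrt n$ give $\|\mathbf Z^T\mathbf Z\|=O_p(a^2)$ and $\sum_{k=1}^{2m}\gamma_k(Z)^2=O_p(a^4m/n)$. Also $|\gamma_k(u)|\le\|u\|^2=O_p(a^2\|\psi\|^2)$, and $\sqrt m\|\psi\|\to0$. Consequently
$$\|\gamma(Y)-\gamma(Z)\|=O_p(a^2\|\psi\|)=o_p(am^{1/\alpha}), \tag{13}$$
and $\gamma_0(Y)/\gamma_0(Z)\to1$ in probability.

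**The size of $\gamma(Z)$.** Condition on $\tau_1$ and on all innovations other than $x=S_1$. When $|S_2|\ge1$, the conditional density of $x$ is at most $C/|S_2|$. Each $\gamma_k(Z)$ is affine in $x$, with slope $Z_{\tau_1+k}+Z_{\tau_1-k}$.

By Lemma 3, the largest absolute slope over $k\le\lceil m/2\rceil$ is of order at least $m^{1/\alpha}$ in probability. For these $k$ we have $w_k\ge1/2$. Since $a/|S_2|$ is tight, the density bound shows that
$$am^{1/\alpha}\Big/\Big\{\sum_k w_k\gamma_k(Z)^2\Big\}^{1/2}$$
is tight. With eqn. (13), this gives $Q_w(Y)/Q_w(Z)\to1$ in probability.

**Absence of concentration.** Under the same conditioning, $Q_w(Z)=\mathcal P(x)/(x^2+V)^2$, where $\mathcal P$ is a polynomial of degree at most two and $V=\|Z\|^2-x^2$ is fixed. Let $y>0$. If $\|Z\|\le Ma$ and $|Q_w(Z)/y-1|\le\epsilon$, then the monic quartic $(x^2+V)^2-\mathcal P(x)/y$ has modulus at most $\epsilon M^4a^4$.

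This places $x$ within $\epsilon^{1/4}Ma$ of one of four roots, an event of conditional probability at most $C\epsilon^{1/4}Ma/|S_2|$. Hence
$$\lim_{\epsilon\to0}\limsup_n\sup_{y>0}P\{|Q_w(Z)/y-1|\le\epsilon\}=0. \tag{14}$$
Taking $w_k=1$ proves the theorem for $Q_{\rm BP}$.

**The determinant.** Lemma 1(c) gives $\|\gamma(Z)\|=O_p\{(mn)^{1/s}\}$ for every $s<\alpha$. Taking $s$ close to $\alpha$ and using eqn. (13), we find that
$$\|\mathbf R-\mathbf 1\|\le2\sqrt{mQ_{\rm BP}}=o_p(1)$$
under both hypotheses, where $\mathbf 1$ is the identity matrix. Since $\mathbf R-\mathbf 1$ has trace zero,
$$-\log|\mathbf R|=\tfrac12\mathrm{tr}\{(\mathbf R-\mathbf 1)^2\}\{1+o_p(1)\}=\sum_k(m+1-k)r_k^2\,\{1+o_p(1)\}.$$
So $\hat D=Q_w(Z)\{1+o_p(1)\}$ under both hypotheses, with $w_k=(m+1-k)/m$. Eqn. (14) completes the proof. $\Box$
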